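# When Does Squared Extrapolation (SQUAREM) Converge? Sharp Thresholds for the EM Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We determine when the first order SQUAREM schemes, used without a likelihood check, are guaranteed to converge near a nondegenerate interior maximum of the likelihood. The answer depends on the condition number of the complete-data information matrix in the chosen parametrization. We consider the steplengths of Varadhan and Roland and, more generally, piecewise smooth angle-dependent versions of the Aitken steplength, all bounded below by the EM step. Each such rule has an explicit, finite threshold. Up to the threshold, the scheme converges locally and linearly in every dimension. Beyond it, there are Gaussian missing-data problems, with three or more parameters, on which it diverges from an open cone of starting values. For the default steplength the threshold is $7+4\sqrt3$, and for the reduced rank steplength it is $17+12\sqrt2$. For the three original schemes, which have a restart test with tolerance $\varepsilon$ in place of the lower bound, it is only $(1+\varepsilon)/(1-\varepsilon)$. The proof also yields a remedy. With a likelihood test on the line through the EM step, every rule converges locally in every parametrization, and it has a better rate than EM whenever the EM rate is at least $2/3$.

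## 2 Introduction

Let $F$ be the mapping defined by an EM algorithm, and let $x^*$ be the maximum likelihood estimate. From the differences
$$r=F(x)-x,\qquad v=F(F(x))-2F(x)+x,$$
a SQUAREM scheme computes a steplength $s$ and moves to
$$x^+=x+2sr+s^2v. \tag{1}$$
Varadhan and Roland [10], whose $\alpha$ is our $-s$, presented these schemes as applicable wherever EM is, and as linearly convergent at a better rate. They also found that a change of parameters, which has no effect on EM, can alter the cost of SQUAREM several-fold. They left open the rate of convergence and the prevention of breakdown.

The existing theory does not decide whether (1) converges locally for EM. Local convergence has been proved under restrictive assumptions on $F$ [9, 10]. In [10], the result for variable steplengths requires $F$ to be monotone decreasing, and for an EM mapping this forces $F'(x^*)=0$. Global convergence was obtained in [11] by modifying the steplength so that the likelihood increases at every cycle. That modification is not the default in practice [3].

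Much more is known when $F$ is affine with a symmetric Jacobian. The minimal polynomial scheme is then the Cauchy–Barzilai–Borwein method, which Raydan and Svaiter [8] showed to contract an elliptic norm; see also [6]. Gu [4] recently proved that it converges doubly exponentially from almost every point if there are at most three distinct eigenvalues. However, an EM Jacobian is seldom symmetric. It is self-adjoint for the inner product given by the complete-data information $G$, whereas the steplength is computed from Euclidean inner products.

We find exactly how large this mismatch may be, at a nondegenerate interior maximum and for the steplength rules of Section 3.2. Local convergence holds for all problems with $\operatorname{cond}(G)\le\chi$, where $\chi>1$, if and only if $\chi$ is at most an explicit number determined by the rule. Neither the fractions of missing information nor the dimension $p\ge3$ enter this number. It is always finite, so no rule in the class is as broadly applicable as EM.

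The proof has two parts. First, a positive steplength that does not lower the quadratic model of the likelihood when used once does not increase a certain norm of the error when used twice. The idea of using a negative power of the matrix in this norm comes from [8]. We use a different power, which covers every such steplength. Second, a steplength outside this range can be made to recur at every third cycle, in a stable manner. Related failures on open sets are known for nonsymmetric Rayleigh quotient iteration [1] and for superlinear convergence of the Barzilai–Borwein method [7]. Our construction is analytic and handles all the rules at once.

## 3 Background and Basic Results

### 3.1 Regular EM Problems

Let $L$ be the observed-data log-likelihood. Let $H$ and $G$ be the observed and complete-data information matrices at an interior fixed point $x^*\in\mathbb R^p$. We call the problem *regular* if $0\prec H\preceq G$ and, with $A=G^{-1}H$,
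$$F(x^*+e)=x^*+(I-A)e+o(\|e\|),\qquad L(x^*+e)=L(x^*)-\tfrac12e^THe+o(\|e\|^2). \tag{2}$$
This is the usual description of EM at a nondegenerate maximum [2].

The matrix $A$ is self-adjoint for $\langle y,z\rangle_G=y^TGz$. Its distinct eigenvalues $\lambda_1<\lambda_2<\cdots$ lie in $(0,1]$, and the rate of EM is $\rho_{EM}=1-\lambda_1$. Norms and inner products without a subscript are Euclidean. We write $\operatorname{cond}(G)$ for the ratio of the extreme eigenvalues of $G$.

Every pair $0\prec H\prec G$ occurs. Let the missing data be $z\sim N(x,G^{-1})$, and let the observation $y$ be $z$ plus independent $N(0,H^{-1}-G^{-1})$ noise. Then $x^*=y$ and $F(x)=x+A(y-x)$, so (2) holds without remainders. We call this the *Gaussian problem* for $(G,H)$.

### 3.2 Steplength Rules

Put $c=-\langle r,v\rangle/(\|r\|\,\|v\|)$. A *rule* is a function $\phi:[-1,1]\to\mathbb R$ with $\phi(1)=1$ that is piecewise smooth. By this we mean that $[-1,1]$ is a finite union of intervals of positive length, on each of which $\phi$ agrees with a function in $C^\infty(\mathbb R)$. The associated steplength is
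$$s=\max\{1,\ \phi(c)\,\|r\|/\|v\|\}. \tag{3}$$
The condition $\phi(1)=1$ says that the scheme reduces to Aitken's steplength on scalar problems. The value $s=1$ gives two EM steps, and its use as a lower bound is due to [11].

The default rule of [3, 11], called S3, is $\phi\equiv1$. The rules of [10] are
$$\phi_{MPE}=1/c,\qquad \phi_{RRE}=c,\qquad \phi_{Hyb}=|c|\,\phi_{MPE}+(1-|c|)\,\phi_{RRE}.$$
We set these three equal to zero for $|c|\le\varepsilon$, where $0<\varepsilon<1/2$ is the restart tolerance. The value suggested in [10] is $0.01$. We read the near-orthogonality test there as a test on the cosine, since otherwise it would switch off extrapolation near $x^*$.

The *original schemes* SqMPE1, SqRRE1 and SqHyb1 have no lower bound. They use
$$s=\phi(c)\,\|r\|/\|v\|\ \text{ if }|c|>\varepsilon,\qquad s=1\ \text{ otherwise}. \tag{4}$$
By (2), $r$ and $v$ are nonzero in a punctured neighborhood of $x^*$. An iteration that reaches $x^*$ stops.

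## 4 One-Step Schemes and the Threshold

Consider first the one-step update $x+sr$. If $e=x-x^*$ and $r=-Ae$, the quadratic model of $L$ increases by
$$\tfrac12\,s\,\|r\|_G^2\,\bigl(2-s\mu(r)\bigr),\qquad \mu(r)=\frac{\langle r,Ar\rangle_G}{\|r\|_G^2}\in(0,1]. \tag{5}$$
The increase is nonnegative exactly when $0\le s\mu\le2$. A rule has no access to $\mu$, but $\mu$ can be bounded by Euclidean quantities. For $\chi\ge1$ put
$$\omega=\frac{\chi-1}{\chi+1},\qquad \sigma=\frac{\omega}{\sqrt{1-\omega^2}}=\frac{\chi-1}{2\sqrt\chi}.$$

**Lemma 4.1.** *Let $\operatorname{cond}(G)\le\chi$ and $r\ne0$, and let $c$ be the cosine of the angle between $r$ and $Ar$. Then*
$$\mu(r)\,\frac{\|r\|}{\|Ar\|}\le c+\sigma\sqrt{1-c^2}.$$
*In particular, $c>-\omega$.*

*Proof.* Multiply $G$ by a positive constant so that $\|I-G\|\le\omega$. The vector $y=Ar-\mu r$ is $G$-orthogonal to $r$, so
$$|\langle r,y\rangle|=|r^T(I-G)y|\le\omega\|r\|\,\|y\|.$$
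This is Wielandt's inequality [5]. It says that the component of $y$ along $r$ is, in modulus, at most $\sigma$ times the perpendicular component. These components are $c\|Ar\|-\mu\|r\|$ and $\sqrt{1-c^2}\,\|Ar\|$, which gives the bound. The last assertion follows from $\mu>0$. □

With $\phi_+=\max(\phi,0)$, we are led to define
$$M(\chi)=\sup_{|c|\le1}\phi_+(c)\bigl(c+\sigma\sqrt{1-c^2}\bigr)\ge1 .$$
The inequality $M(\chi)\le2$ is equivalent to $\chi\le\chi^*$, where
$$\chi^*=\Bigl(\sigma^*+\sqrt{1+\sigma^{*2}}\Bigr)^2,\qquad \sigma^*=\inf_{|c|<1,\ \phi(c)>0}\frac{2/\phi(c)-c}{\sqrt{1-c^2}}. \tag{6}$$
Our main result is that this ascent condition for the one-step scheme is the exact convergence condition for the squared scheme. We measure errors in the norm
$$\|e\|_*=\|A^{-1}e\|_G .$$

**Theorem 4.2.** *Let $\phi$ be a rule, let $\chi>1$, and consider the scheme (1), (3).*

*(a) Suppose $\chi\le\chi^*$. For a regular problem with $\operatorname{cond}(G)\le\chi$, put*
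$$\rho=\max\{\rho_{EM},\ M(\chi)-1,\ 2/3\}\le1 .$$
*Then there are $q<\rho^2$ and a neighborhood of $x^*$ on which*
$$\|x^+-x^*\|_*\le q\,\|x-x^*\|_* . \tag{7}$$

*(b) Suppose $\chi>\chi^*$ and $p\ge3$. There is a nonempty open set of pairs $0\prec H\prec G$ with $\operatorname{cond}(G)<\chi$, each having a nonempty open cone $\mathcal C$ with vertex $x^*\notin\mathcal C$ and the following properties. For the Gaussian problem, $\|x_n-x^*\|\to\infty$ geometrically from every $x_0\in\mathcal C$. For any regular problem with these information matrices, there is a ball about $x^*$ such that every orbit starting in its intersection with $\mathcal C$ leaves the ball.*

*Both parts remain true if every cycle is followed by an additional EM step.*

Two EM steps have contraction factor $\rho_{EM}^2$ in the same norm. Part (a) therefore gives a strictly better rate than EM whenever $\rho_{EM}\ge\max\{M(\chi)-1,2/3\}$.

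Every rule is positive near $c=1$, so $\chi^*<\infty$. Hence, by part (b), *no rule is locally convergent on all regular EM problems*.

Table 1: Thresholds for the steplength (3), computed from (6).

| Rule | $\sigma^*$ | $\chi^*$ |
|---|---|---|
| MPE | $\varepsilon/\sqrt{1-\varepsilon^2}$ | $(1+\varepsilon)/(1-\varepsilon)$ |
| Hyb | $\approx1.261$ | $\approx8.24$ |
| S3 | $\sqrt3$ | $7+4\sqrt3\approx13.93$ |
| RRE | $\sqrt8$ | $17+12\sqrt2\approx33.97$ |

The original schemes can also take negative steps, and this gives all three the same small threshold.

**Theorem 4.3.** *Let $\chi>1$, and consider any of the three original schemes (1), (4). If $\chi\le(1+\varepsilon)/(1-\varepsilon)$, then (7) holds near $x^*$, with some $q<1$, for every regular problem with $\operatorname{cond}(G)\le\chi$. If $\chi>(1+\varepsilon)/(1-\varepsilon)$ and $p\ge3$, the conclusion of Theorem 4.2(b) holds.*

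We prove the convergence statements in Section 5 and the divergence statements in Section 6.

## 5 Convergence of the Squared Methods

### 5.1 A Norm in Which Squaring Is Monotone

For the Gaussian problem, (1) reads $e^+=(I-sA)^2e$. This step may lower the likelihood severely, even when the one-step update raises it. The norm $\|\cdot\|_*$ behaves better.

**Lemma 5.1.** *Let $e\ne0$, $r=-Ae$, $2/3\le\rho\le1$ and $0<s\mu(r)\le1+\rho$. If $\rho<1$, assume also that $s\ge1$ and $\rho\ge\rho_{EM}$. Then*
$$\|(I-sA)^2e\|_*\le\rho^2\|e\|_*,$$
*and the inequality is strict unless $e$ is an eigenvector of $A$.*

*Proof.* Put $z_i=s\lambda_i>0$. If $\rho<1$ and $s<1+\rho$, then $-\rho<1-z_i\le\rho$, with equality possible only for $i=1$. The result is then immediate. In all other cases $z_i\ge1-\rho^2$ for every $i$.

Let $w_i$ be the squared $G$-norm of the component of $r$ in the $i$-th eigenspace. Then $\|e\|_*^2=\sum w_i\lambda_i^{-4}$, and
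$$\|(I-sA)^2e\|_*^2-\rho^4\|e\|_*^2=s^4\sum_iw_i\,(z_i-1-\rho)\,f(z_i), \tag{8}$$
where
$$f(z)=\frac{(z-1+\rho)\bigl((z-1)^2+\rho^2\bigr)}{z^4}.$$
We claim that
$$(z-1-\rho)\bigl(f(z)-f(1+\rho)\bigr)<0\quad\text{for } z>0,\ z\ge1-\rho^2,\ z\ne1+\rho. \tag{9}$$
Granting this, the sum in (8) is at most
$$f(1+\rho)\sum_iw_i(z_i-1-\rho)=f(1+\rho)\,\|r\|_G^2\,(s\mu-1-\rho)\le0 .$$
The bound on the sum is strict if two of the $w_i$ are positive.

To prove (9), write $z=1+\rho y$ with $y\ge-\rho$. Then $f=\rho^3(1+y+y^2+y^3)/(1+\rho y)^4$, and its derivative has the sign of
$$\pi(y)=1+2y+3y^2-\rho\,(4+3y+2y^2+y^3).$$
For $y\ge0$, the assumption $\rho\ge2/3$ gives $3\pi(y)\le-2y^3+5y^2-5\le-10/27$. For $y<0$,
$$\pi'(y)=(2-3\rho)+(6-4\rho)y-3\rho y^2<0 .$$

If $\rho=1$, then $\pi(-1)=0$. So $f$ is strictly decreasing for $z>0$, and (9) follows.

If $\rho<1$, then $f$ is either strictly decreasing, or increases up to some negative $y$ and strictly decreases thereafter. It is therefore enough that $f(1-\rho^2)>f(1+\rho)$. This reduces to $1+\rho^2>4(1-\rho)^3$, which holds for $\rho\ge2/3$. □

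### 5.2 Local Convergence

*Proof of Theorem 4.2(a).* If the assertion fails, there are points $y_n\to x^*$, $y_n\neq x^*$, with
$$\liminf\ \|y_n^+-x^*\|_*/\|y_n-x^*\|_*\ge\rho^2. \tag{10}$$
Pass to a subsequence along which $(y_n-x^*)/\|y_n-x^*\|_*\to e$. By (2), the differences $r_n$ and $v_n$, divided by the same factor, tend to $r=-Ae\neq0$ and $-Ar\neq0$. Thus the cosines $c_n$ tend to the cosine $c$ of Lemma 4.1. The steplengths $s_n$ are bounded, and we may assume $s_n\to s\ge1$. The ratio in (10) then tends to $\|(I-sA)^2e\|_*$.

If $s=1$, then $s\mu(r)\le1$. If $s>1$, Lemma 4.1 gives
$$s\mu(r)\le\limsup\ \phi_+(c_n)\bigl(c_n+\sigma\sqrt{1-c_n^2}\bigr)\le M(\chi).$$
In both cases $s\mu\le1+\rho$. By Lemma 5.1, the limit of the ratio is below $\rho^2$ unless $Ae=\lambda e$ for some $\lambda$. In that case $c_n\to1$, so $s=1/\lambda$ and the limit is zero. This contradicts (10).

An additional EM step multiplies $\|x-x^*\|_*$ by at most $\rho_{EM}+o(1)<1$, so it preserves (7). □

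*Proof of the first part of Theorem 4.3.* We repeat the argument with $\rho=1$. The hypothesis says that $\omega\le\varepsilon$, so $c>-\varepsilon$ by Lemma 4.1. For large $n$, therefore, either $s_n=1$, or $c_n>\varepsilon$ and $c_n\le\phi(c_n)\le1/c_n$. It follows that $s>0$ and
$$s\mu\le1+\sigma\sqrt{1-\varepsilon^2}/\varepsilon\le2 .$$
Lemma 5.1 and the eigenvector case give the same contradiction as before. □

### 5.3 A Safeguard for Every Parametrization

Lemma 5.1 suggests testing the likelihood on the line $x+\mathbb Rr$, and not at the new point $x^+$. Fix $1\le\beta\le6/5$ and perform each cycle as follows.

1. Compute $s$ from (3).
2. While $s>1$ and $L(x+\beta sr)<L(x)$, replace $s$ by $\max\{1,s/2\}$. Here $L=-\infty$ outside the parameter space.
3. Take the step (1).

**Theorem 5.2.** *For every rule and every regular problem, this scheme satisfies (7) near $x^*$, with some $q<\rho^2$, where $\rho=\max\{\rho_{EM},2/\beta-1\}$. In particular, if $\beta=6/5$ and $\rho_{EM}\ge2/3$, then $q<\rho_{EM}^2$. If $M(\operatorname{cond}(G))<2/\beta$, step 2 leaves the steplength unchanged near $x^*$.*

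*Proof.* Take $y_n$, $e$, $r$ and the limit $s$ of the final steplengths as in Section 5.2. By (2) and (5),
$$\frac{L(y_n+\beta s_nr_n)-L(y_n)}{\|y_n-x^*\|_*^2}\longrightarrow\tfrac12\,\beta s\,\|r\|_G^2\,(2-\beta s\mu). \tag{11}$$
If $s>1$, the test was passed for large $n$, so $s\mu\le2/\beta\le1+\rho$. This bound also holds if $s=1$. Lemma 5.1 contradicts (10) unless $e$ is an eigenvector.

Relation (11) holds equally for the initial steplengths. For an eigenvector, their limit satisfies $s\mu=1$. They are therefore accepted, and the ratio in (10) tends to zero. This proves (7).

In general, the limit of the initial steplengths satisfies $s\mu\le M(\operatorname{cond}(G))$. If this is below $2/\beta$, the limit in (11) is positive along every such sequence. This proves the last assertion. □

For S3 with $\beta=6/5$, the last condition is $\operatorname{cond}(G)<9$.

## 6 Divergence of the Squared Methods

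### 6.1 Attracting Cycles of Directions

For a matrix $B$ and a vector $r$ with $Br\ne0$, let $c$ be the cosine of the angle between $r$ and $Br$. When $\phi(c)\ne0$, put
$$t(r)=\frac{\|Br\|}{\phi(c)\,\|r\|},\qquad T(r)=\bigl(I-B/t(r)\bigr)^2r .$$
Suppose that $A=\kappa B$ with $\kappa>0$, and that neither the lower bound nor the restart intervenes. Then $s=1/(\kappa t)$, and the residuals of the Gaussian problem obey $r^+=T(r)$.

We say that $B$ has an *attracting cycle with factor* $\Gamma>0$ if there is a unit vector $r_0$ such that:

* $T^3(r_0)=\Gamma r_0$;
* $\phi$ is smooth and nonzero near the three cosines encountered;
* the derivative at $r_0$ of the map induced by $T^3$ on the unit sphere has spectral radius less than one.

We denote the three values of $t$ by $t_0,t_1,t_2$. By the implicit function theorem, an attracting cycle persists under $C^1$-small homogeneous perturbations of $T$, and $\Gamma$ and the $t_i$ vary continuously.

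**Lemma 6.1.** *Let $B\in\mathbb R^{3\times3}$ have positive eigenvalues and be self-adjoint for some $G\succ0$ with $\operatorname{cond}(G)<\chi$. Suppose that it has an attracting cycle with $\Gamma>1$ and $t_2>0$. If the steplength is (3), suppose also that $t_0,t_1>0$. Then the conclusion of Theorem 4.2(b) holds for all $p\ge3$, with or without an additional EM step.*

*Proof.* If $p>3$, replace $B$ by $B\oplus t_2I$, and extend $G$ by a scalar block that does not change its condition number. The new components are multiplied over three cycles by a factor that vanishes on the cycle. The derivative is thus block triangular with a new zero block, and the cycle is still attracting.

Put $A=\kappa B$ and $H=GA$. For small $\kappa$ we have $0\prec H\prec G$. For the steplength (3) we also have $1/(\kappa t_i)>1$, so the lower bound is inactive. For (4) there is no restart, because $\phi\neq0$ near the cycle. An additional EM step replaces $T$ by $(I-\kappa B)T$, which is a small perturbation. Having fixed $\kappa$, we retain all these properties for pairs near $(G,H)$.

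For such a pair, let $\Phi$ be the homogeneous map that three cycles induce on the error of the Gaussian problem. The attracting direction has a compact neighborhood $U$ in the unit sphere with two properties: $\Phi/\|\Phi\|$ maps $U$ into its interior, and $\|\Phi\|\ge\Gamma'>1$ on $U$. Let $\mathcal C$ be the cone over the interior of $U$. Geometric divergence for the Gaussian problem follows.

For any other regular problem with the same matrices, (2) shows that three cycles map $e$ to $\Phi(e)+o(\|e\|)$, uniformly over directions in $U$. In a small ball about $x^*$, they therefore preserve the cone and multiply $\|e\|$ by at least $(1+\Gamma')/2$. The orbit must leave the ball. □

### 6.2 Construction of a Cycle

Let $a\in\{0,1\}$ and $0<|\gamma|<1$. For $X>0$ put
$$N(X)=\sqrt{a^2+2a\gamma X+X^2},\qquad c(X)=\frac{a+\gamma X}{N(X)},\qquad \tau(X)=\frac{N(X)}{\phi(c(X))}.$$
Given $b\in(0,1)$, $g,h\in\mathbb R$ and a small $\delta>0$, let $u_1,u_2,u_3$ be unit vectors with
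$$\langle u_1,u_2\rangle=\gamma,\qquad\langle u_1,u_3\rangle=\delta g,\qquad\langle u_2,u_3\rangle=\delta h .$$
Let $B_\delta$ have these eigenvectors, with respective eigenvalues $a\delta^2$, $1$, $b$. With $V=[u_1\,u_2\,u_3]$, it is self-adjoint for $G_\delta=(VV^T)^{-1}$, and
$$\operatorname{cond}(G_\delta)=\operatorname{cond}(V^TV)\longrightarrow\frac{1+|\gamma|}{1-|\gamma|}\qquad(\delta\to0). \tag{12}$$

The first step of our cycle is a long one, which amplifies the two fast components. The next two steps bring these components back, one at a time. The small couplings $g$ and $h$ make the return stable.

**Lemma 6.2.** *Let $X_0>0$ be such that $\phi$ is smooth and nonzero near $c(X_0)$, $\tau(X_0)\ne a$ and $\tau'(X_0)\ne0$. Assume that $\gamma<0$ or $\phi'(1)\ne1$. Then $b,g,h$ can be chosen so that $B_\delta$ has an attracting cycle for all small $\delta>0$. Its vectors have nonzero $u_1$-component and, as $\delta\to0$,*
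$$t_0/\delta^2\to\tau(X_0),\qquad t_1\to1,\qquad t_2\to b,\qquad \Gamma\to\bigl(1-a/\tau(X_0)\bigr)^2 .$$

*Proof.* Put $d=1-b$, $k=(1+\phi'(1))/2$ and $D=D(X)=(\tau(X)-a)^2$. Let $R=\langle r,B_\delta r\rangle/\|r\|^2$. For $c$ near $1$,
$$t=\frac{R}{c\,\phi(c)}=R\,\bigl[1+k(1-c^2)+O((1-c)^2)\bigr]. \tag{13}$$
Up to a common positive factor, $T$ multiplies the coefficient of an eigenvector with eigenvalue $\lambda$ by $(t-\lambda)^2$. We follow the direction of
$$u_1+\delta^2Xu_2+\delta^3Yu_3,\qquad X\text{ near }X_0,\quad Y>0,$$
through three steps. Coefficients are shown to leading order in $\delta$.

*First step.* The image of this vector under $B_\delta$ is $\delta^2(au_1+Xu_2+\delta bYu_3)$. Hence $t_0=\delta^2(\tau(X)+O(\delta))$. The multipliers are $\delta^4D$, $1$, $b^2$, and the new direction is
$$\delta^2\frac DX\,u_1+u_2+\delta Wu_3,\qquad W=\frac{b^2Y}{X}.$$

*Second step.* For this vector,
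$$R=1-\delta^2\Bigl(\frac{\gamma D}{X}+dhW+dW^2\Bigr)+O(\delta^3),\qquad 1-c^2=\delta^2d^2W^2+O(\delta^3).$$
By (13), $t_1=1-\delta^2\Sigma+O(\delta^3)$, where
$$\Sigma=\frac{\gamma D}{X}+dhW+d(1-kd)W^2. \tag{14}$$
The multipliers are $1$, $\delta^4\Sigma^2$, $d^2$, and the new direction is
$$\delta Zu_1+\delta^3Z\,\frac{\Sigma^2X}{D}\,u_2+u_3,\qquad Z=\frac{D}{d^2WX}=\frac{D}{b^2d^2Y}.$$

*Third step.* Now $R=b\,[1-\delta^2(gZ+Z^2)]+O(\delta^3)$ and $1-c^2=\delta^2Z^2+O(\delta^3)$. Thus $t_2=b(1-\delta^2\Lambda)+O(\delta^3)$, where
$$\Lambda=gZ+(1-k)Z^2. \tag{15}$$
The multipliers are $b^2$, $d^2$, $\delta^4b^2\Lambda^2$. The direction therefore returns to the form $u_1+\delta^2X^+u_2+\delta^3Y^+u_3$.

The quantities $t_0/\delta^2$, $(1-t_1)/\delta^2$ and $(b-t_2)/\delta^2$ extend, in turn, to smooth functions of $(X,Y,\delta)$ at $\delta=0$. The return map therefore extends smoothly as well, and at $\delta=0$ it is
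$$X^+=\frac{d^2\,\Sigma^2}{b^2D}\,X,\qquad Y^+=\frac{\Lambda^2}{Z}=\frac{b^2d^2\Lambda^2}{D}\,Y. \tag{16}$$
It suffices to give (16) a fixed point $(X_0,Y_0)$ at which its derivative has spectral radius less than one.

*The fixed point.* Evaluate $D$ at $X_0$. For $0<d<1$ with $kd<1$, choose $Y_0>0$ so that
$$W^2=\frac{b\sqrt D}{2d^2(1-kd)}.$$
Then choose $h$ in (14) and $g$ in (15) so that
$$\Sigma=-\frac{b\sqrt D}{d},\qquad\Lambda=\pm\frac{\sqrt D}{bd}.$$
The point $(X_0,Y_0)$ is now fixed. We remain free to choose $d$ and the sign of $\Lambda$.

*Stability.* Put
$$j=-\frac{X_0D'(X_0)}{D}\ne0,\qquad E=\frac{\sqrt D}{X_0},\qquad\zeta=-\frac{\gamma Ed}{b}.$$
At the fixed point, the three terms of (14) equal $\zeta\Sigma$, $(\tfrac32-\zeta)\Sigma$ and $-\tfrac12\Sigma$. Moreover,
$$\frac{2(1-k)Z^2}{\Lambda}=\pm Q,\qquad Q=\frac{4(1-k)(1-kd)E^2}{d}.$$
Let $\xi,\eta$ be variations of $\log X,\log Y$. The logarithms of $D/X$, $W$ and $Z$ vary by $-(1+j)\xi$, $\eta-\xi$ and $-(j\xi+\eta)$. Differentiating (16), we obtain
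$$\xi^+=(1+j)\xi-2\zeta(1+j)\xi+(1-2\zeta)(\eta-\xi)=(1-2\zeta)(j\xi+\eta),$$
$$\eta^+=-(1\pm Q)(j\xi+\eta).$$
The eigenvalues of this linear map are $0$ and $P\mp Q$, where
$$P=j\Bigl(1+\frac{2\gamma Ed}{1-d}\Bigr)-1 .$$

Suppose $k\ne1$. Then $|Q|-|P|\to+\infty$ as $d\to0$. If $k<1$, this difference tends to $-\infty$ as $d\to1$, because $j\gamma\ne0$. If $k>1$, it has a nonpositive limit as $d\to1/k$. So it equals $1/2$ for some admissible $d$, and a suitable sign gives $|P\mp Q|=1/2$.

Suppose $k=1$. Then $Q=0$ and, by hypothesis, $\gamma<0$. The factor multiplying $j$ in $P$ takes every value in $(-\infty,1)$. Taking it small and of the sign of $j$ gives $|P|<1$.

The attracting fixed point persists for small $\delta>0$. Its factor is read off from the $u_1$-component: $\Gamma=\prod_i(1-a\delta^2/t_i)^2$. This has the stated limit. □

### 6.3 Sharpness of the Thresholds

*Proof of Theorem 4.2(b) and of the second part of Theorem 4.3.* In both cases there is $c_0\in(-\omega,1)$, near which $\phi$ is smooth, such that
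$$\phi(c_0)\Bigl(c_0+\sigma\sqrt{1-c_0^2}\Bigr)\notin[0,2].$$
For Theorem 4.2, this number can be made greater than $2$, since $M(\chi)>2$ and $c_0$ can be moved into the interior of a smooth piece. For Theorem 4.3 we have $\omega>\varepsilon$, and the number is negative for every $c_0\in(-\omega,-\varepsilon)$.

Choose $\omega'\in(0,\omega)$ close to $\omega$, and put
$$\sigma'=\frac{\omega'}{\sqrt{1-\omega'^2}},\qquad m(c)=\phi(c)\bigl(c+\sigma'\sqrt{1-c^2}\bigr).$$
Then $c_0>-\omega'$, and $m(c_0)$ lies on the same side of $[0,2]$ as before.

We may also assume that $m'(c_0)\ne0$. Indeed, if this derivative vanished for two values of $\sigma'$, both $c\,\phi(c)$ and $\sqrt{1-c^2}\,\phi(c)$ would be stationary at $c_0$. So would their ratio $c/\sqrt{1-c^2}$, which is impossible.

Take $a=1$ and $\gamma=-\omega'$. Then $X\mapsto c(X)$ is a diffeomorphism of $(0,\infty)$ onto $(-\omega',1)$, and
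$$c(X)+\sigma'\sqrt{1-c(X)^2}=\frac{(1-\omega'X)+\omega'X}{N(X)}=\frac1{N(X)}.$$
Hence $1/\tau(X)=m(c(X))$. Lemma 6.2 applies at the point $X_0$ with $c(X_0)=c_0$. It gives an attracting cycle with $\Gamma\to(1-m(c_0))^2>1$.

For small $\delta$ we have $t_1,t_2>0$, and $t_0$ has the sign of $m(c_0)$. By (12), $\operatorname{cond}(G_\delta)<\chi$. Lemma 6.1 completes the proof. □

### 6.4 Bounded Gain Near the Symmetric Case

If $G$ is scalar and $p=3$, the MPE scheme without restarts converges superlinearly on the Gaussian problem from almost every point [4, Theorem 2.1]. Its asymptotic gain over EM is then infinite. The same construction shows that this does not extend to any $\chi>1$.

**Theorem 6.3.** *Let $\chi>1$. Use the scheme (1), (3) with the rule S3, or with the MPE or Hyb rule and $\varepsilon<\omega$. There is a constant $K$ with the following property. For every small $\lambda>0$, some three-parameter Gaussian problem with $\operatorname{cond}(G)<\chi$ and $\rho_{EM}=1-\lambda$ has a nonempty open cone of starting values on which no restart occurs and*
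$$\|x_n-x^*\|\ge C(x_0)\,(1-K\lambda)^{2n},\qquad C(x_0)>0 .$$

*Proof.* These rules have $\phi'(1)\ne1$. Choose $\gamma\in(0,\omega)$ near which $\phi$ is smooth and positive. Apply Lemma 6.2 with $a=0$ and $X_0=1$; here $\tau(X)=X/\phi(\gamma)$. Fix $\delta$ so small that $\operatorname{cond}(G_\delta)<\chi$ and all $t_i>0$. Then fix $\kappa<1$ and $K$ with $1<1/(\kappa t_i)<K$.

Replace the zero eigenvalue of $\kappa B_\delta$ by $\lambda$, keeping the eigenvectors, and call the result $A$. Put $G=G_\delta$ and $H=GA$. For small $\lambda$ the attracting cycle persists. On an invariant open cone about it, all steplengths lie in $(1,K)$. The nonzero $u_1$-component of the error is therefore multiplied by at least $(1-K\lambda)^2$ in each cycle. □

## 7 Examples

### 7.1 A Divergent Problem for the Default Rule

For S3, take
$$a=1,\qquad\gamma=-\tfrac{\sqrt{15}}4,\qquad b=\tfrac14,\qquad g=-3,\qquad h=\tfrac{\sqrt{15}}8 .$$
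At $(X,Y)=(\sqrt{15}/4,\,8)$ we find $\tau=1/4$, $D=9/16$, $\Sigma=-1/4$, $Z=2$ and $\Lambda=-4$. This point is fixed by (16). Here $j=0$, and the formulas for the derivative give $P=-1$, $Q=1$ and a double eigenvalue zero.

For small $\delta$, the Gaussian problem with $G=G_\delta$ and $A=B_\delta/2$ has $\operatorname{cond}(G)\approx62$. Its log-likelihood is a concave quadratic, and EM converges from every point. On an open cone, SQUAREM multiplies the error by about $9$ every three cycles.

### 7.2 Poisson Mixtures

Consider $n$ observations from a two-component Poisson mixture with weight $w$ and means $\mu_1,\mu_2$. At the maximum likelihood estimate,
$$G=n\operatorname{diag}\Bigl(\frac1{w(1-w)},\ \frac w{\mu_1},\ \frac{1-w}{\mu_2}\Bigr).$$
For the estimate $(0.3599,1.256,2.663)$ in [10], $\operatorname{cond}(G)\approx18.1$. The logit transformation used there replaces the first entry by $w(1-w)$, and the condition number falls to about $1.24$.

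Thus the transformation that reduced the cost of SqMPE1 from 308 to 46 EM steps also made $G$ nearly scalar. Our worst-case theorems do not predict these counts, but they suggest the reason for the improvement.

In the parameters $(\arcsin\sqrt w,\sqrt{\mu_1},\sqrt{\mu_2})$ we have $G=4n\operatorname{diag}(1,w,1-w)$. By Theorem 4.2, S3 then converges locally at every regular maximum with $\min(w,1-w)\ge7-4\sqrt3\approx0.072$, however poorly the components are separated.

### 7.3 Image Reconstruction

In the emission tomography model of [10], $G$ is diagonal, and its entries are the reciprocals of the estimated intensities. So $\operatorname{cond}(G)$ is the ratio of the brightest pixel to the darkest. Passing to the square roots of the intensities gives $G=4I$. All the schemes in Table 1 and Theorem 4.3 then converge locally, provided that the maximum is regular. This proviso excludes zero intensities and underdetermined designs.

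## 8 Discussion

The thresholds concern classes of problems. An individual problem with $\operatorname{cond}(G)>\chi^*$ may well be solved quickly, and we have not estimated how often the divergent cones are met in applications. The proof of Theorem 4.2(a) uses only that $A$ is $G$-self-adjoint with spectrum in $(0,1]$. Any better conditioned matrix with this property can take the place of $G$.

The algorithm in [3, Table 1] adds an EM step, and it rejects an extrapolation only when the loss of likelihood exceeds a fixed tolerance. A positive tolerance never causes a rejection near $x^*$. By Theorem 4.2(b), a regular maximum can therefore repel an open cone for that algorithm too. We have not analyzed additional upper bounds on the steplength, rules with memory, or higher order schemes.

## 9 Summary and Conclusions

At a regular maximum, the local convergence of the first order SQUAREM schemes studied here is guaranteed exactly up to the bound (6) on the condition number of the complete-data information. No rule in the class avoids such a bound. A guarantee for an arbitrary regular problem can be obtained by choosing parameters that bring $\operatorname{cond}(G)$ below the threshold, or by using the likelihood test of Section 5.3.
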